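\documentclass[onecolumn,eqsecnum,aps,pre]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Optimally ordered products of corank-one projectors\\ and the queue behind the Erlang law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The squared singular values of a product of $L$ independent Haar-random projectors of corank one in dimension $N$ have, for $L/N\to\tau>1$, a limiting distribution with Erlang moments and upper edge $\tau e^{1-\tau}$. We show that this edge solves a deterministic minimax problem. From every isotropic set of corank-one projectors one can choose $L=\tau N$ factors, repetitions allowed, whose product has squared norm at most $\tau e^{1-\tau}$. As $N\to\infty$, no smaller constant works for all such sets. Without isotropy the bound $(\tau+2)e^{1-\tau}$ holds for $N\geq3$, where $\tau$ is now $L$ divided by the squared scaled condition number. The lower bound rests on a large-$N$ formula: the normalized trace of a product of ${\cal O}(N)$ Haar-random corank-one projectors, with arbitrary repetitions, is the probability that a last-come-first-served queue is empty. This explains the Erlang function. It also shows that, for a fixed number of Kaczmarz sweeps through $tN$ uniformly random rows and $N\to\infty$, the cyclic order minimizes the trace among all orders. The resulting mean-square convergence rate is optimal to leading order as $t\downarrow1$ and as $t\to\infty$.
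\end{abstract}
\maketitle

\section{Introduction}

Products of projectors onto hyperplanes \cite{Neu49,Hal62} describe both the error of the Kaczmarz method for linear equations \cite{Kac37} and a monitored quantum system whose detectors do not click \cite{Bul24}. The squared norm of the product is the worst-case error reduction in the first setting and the worst-case survival probability in the second.

Beenakker \cite{Bee25} studied $L=\tau N$ independent, uniformly random hyperplanes in a large dimension $N$. He found that the first six singular-value moments match a function from queueing theory, and left open why a queue should be involved. His formula, since proved for all moments by Lee \cite{Lee26}, puts the upper edge of the squared singular values at
\begin{equation}
e^{-\lambda_{\rm min}}=\tau e^{1-\tau},\qquad \tau>1.\label{edge}
\end{equation}

In applications the hyperplanes are given. What one can choose is the order in which they are visited, and whether to visit some of them again. How much contraction can the best order guarantee?

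For a linear system with scaled condition number $\kappa$, put $\tau=L/\kappa^2$, which equals $L/N$ in the isotropic case. The randomized method of Strohmer and Vershynin \cite{Str09} reduces the mean squared error of each fixed initial vector by a factor $e^{-\tau}$. For the squared operator norm this gives $Ne^{-\tau}$, which says nothing until $\tau>\ln N$. Random sampling does need that long, as the coupon collector's problem for an orthonormal basis shows. Oswald and Zhou \cite{Osw17} obtained an ordering with a dimension-free bound from the paving theorem, without a sharp constant. Tight bounds for a prescribed cyclic order are given in Ref.~\onlinecite{Yu26}.

A lower bound has to deal with repetitions. Recht and R\'e \cite{Rec12} conjectured that sampling without replacement is better than sampling with replacement, and gave evidence for random vectors. The general conjecture is false \cite{Lai20,DeS20}. For Gaussian data, experiments favor reusing a single order \cite{Yun21}, and the large-$N$ error of that scheme has been analyzed by De Sa, Ahle, Bulatov, and R\'e \cite{DeS26}. These works concern particular sampling schemes. We need a bound on all orders at once, including those chosen with full knowledge of the hyperplanes.

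We prove that Eq.~\eqref{edge} is the exact large-$N$ answer for isotropic systems. For arbitrary systems it is the answer up to the replacement of the prefactor $\tau$ by $\tau+2$. The edge thus plays the part that the Alon--Boppana and Ramanujan bound plays for regular graphs \cite{Nil91,Mar15}. The upper bound adapts the barrier method of Batson, Spielman, and Srivastava \cite{Bat12} and the interlacing families of Marcus, Spielman, and Srivastava \cite{Mar15} from sums to products. The lower bound comes from identifying the queue.

Section~\ref{sec_form} states the results and Sec.~\ref{sec_upper} proves the upper bounds. The queue is analyzed in Sec.~\ref{sec_queue} and connected to the matrices in Sec.~\ref{sec_limit}. The lower bounds follow in Sec.~\ref{sec_lower}, and Sec.~\ref{sec_conclude} lists what remains open.

\section{Ordered contractions}
\label{sec_form}

\subsection{Formulation in terms of words}

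Let $u_1,\ldots,u_m$ be unit vectors in $\mathbb{R}^N$ or $\mathbb{C}^N$. Everything below holds for both fields. A \emph{word} $w=i_1i_2\cdots i_L$ in the letters $1,\ldots,m$ defines the contraction
\begin{equation}
Q_w=P_{i_L}\cdots P_{i_2}P_{i_1},\qquad P_i=\openone-|u_i\rangle\langle u_i|.
\end{equation}
Letters may be repeated or omitted. We write $\bar w$ for the reversed word, so that $Q_{w\bar w}=Q_w^\dagger Q_w$.

The set of vectors has \emph{frame bound} $\mu>0$ if
\begin{equation}
\sum_{i=1}^m\omega_i|u_i\rangle\langle u_i|\geq\mu\openone\label{frame}
\end{equation}
for some weights $\omega_i\geq0$ with sum one. Taking the trace gives $\mu\leq1/N$. The set is \emph{isotropic} if one can take $\mu=1/N$, in which case Eq.~\eqref{frame} is an equality. The normalized rows of a matrix $A$ of full column rank have frame bound $1/\kappa^2$, where $\kappa=\|A\|_{\rm F}/\sigma_{\rm min}(A)$.

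For integer $p\geq1$, the Erlang moments of Ref.~\onlinecite{Bee25} can be rewritten as
\begin{equation}
S_p(\tau)=e^{-p\tau}\sum_{j=0}^{p-1}\Bigl(1-\frac jp\Bigr)\frac{(p\tau)^j}{j!}.\label{Erlang}
\end{equation}
The term $j=p-1$ and Stirling's formula give
\begin{equation}
\liminf_{p\to\infty}S_p(\tau)^{1/p}\geq\tau e^{1-\tau}.\label{root}
\end{equation}

\subsection{Formulation in terms of a queue}

A \emph{stack} is a word in which adjacent letters differ. Its last letter is its top. Fix $\varepsilon\in(0,1)$ and put $\alpha=1-\varepsilon$. We read a word $w$ from left to right, and at each letter $i$ we update the stack in two stages:
\begin{enumerate}
\item If the top of the stack is $i$, remove it.
\item Toss an independent coin, equal to $1$ with probability $\varepsilon$ and to $0$ otherwise. If it equals $1$, put $i$ on top.
\end{enumerate}
This is a last-come-first-served queue. A job of type $i$ is completed when the letter $i$ returns and no later job is waiting. We denote by $q(w)$ the probability that an initially empty stack is empty at the end. Unless another value is indicated, $\varepsilon=1/N$.

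\subsection{Results}

\begin{theorem}\label{th_upper}
Let $N\geq3$, let the vectors have frame bound $\mu$, and put $\tau=\mu L$. There is a word of length $L$ with
\begin{equation}
\|Q_w\|^2\leq(\tau+2)e^{1-\tau}.\label{upgen}
\end{equation}
If $\mu=1/N$ and $\tau>1$, there is a word of length $L$ with
\begin{equation}
\|Q_w\|^2\leq\tau e^{1-\tau}.\label{upiso}
\end{equation}
\end{theorem}

A \emph{random set} consists of $m$ independent vectors, uniform on the unit sphere, with $\ln m=o(N)$. ``With high probability'' refers to $N\to\infty$ with the other parameters fixed. The next three theorems hold for all words simultaneously, so the word may depend on the vectors.

\begin{theorem}\label{th_queue}
Fix $a,\delta>0$. For a random set, with high probability every word of length at most $aN$ satisfies
\begin{equation}
\bigl|N^{-1}\Tr Q_w-q(w)\bigr|\leq\delta.
\end{equation}
\end{theorem}

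\begin{theorem}\label{th_minimax}
Let $L/N\to\tau>0$.

(a) Fix an integer $p\geq1$ and $\delta>0$. For a random set, with high probability every word of length $L$ satisfies
\begin{equation}
N^{-1}\Tr(Q_w^\dagger Q_w)^p\geq S_p(\tau)-\delta,\qquad\|Q_w\|^2\geq\tau e^{1-\tau}-\delta.\label{floor}
\end{equation}
For words without a repeated letter the moment is within $\delta$ of $S_p(\tau)$.

(b) If $\tau>1$, then
\begin{equation}
\lim_{N\to\infty}\;\sup_{\text{isotropic sets}}\;\min_{|w|=L}\|Q_w\|^2=\tau e^{1-\tau}.\label{minimax}
\end{equation}
\end{theorem}

When the supply of hyperplanes is limited, repetitions are forced. The Erlang function then appears a second time, with the number of sweeps in place of the order of the moment.

\begin{theorem}\label{th_cyclic}
Take a random set with $m/N\to t>1$, and fix an integer $k\geq1$ and $\delta>0$. The following statements hold with high probability.

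(a) Every word of length $km$ satisfies $N^{-1}\operatorname{Re}\Tr Q_w\geq S_k(t)-\delta$. For the cyclic word $(12\cdots m)^k$, the normalized trace is within $\delta$ of $S_k(t)$.

(b) For every word of length $km$, the spectral radius of $Q_w$ is at least $(te^{1-t})^k-\delta$, and
\begin{equation}
N^{-1}\Tr Q_w^\dagger Q_w\geq\max\{S_{2k}(t),e^{-kt}\}-\delta.\label{mse}
\end{equation}
\end{theorem}

\section{Upper bounds}
\label{sec_upper}

\subsection{Recursion for the characteristic polynomial}

We choose the letters one at a time. The matrix $B=Q_wQ_w^\dagger$ starts at $\openone$ and changes by $B\mapsto P_iBP_i$. Put $M=1/\mu\geq N$.

Consider polynomials of the form
\begin{equation}
f(z)=\prod_{j=1}^N(1-zr_j),\qquad r_1\geq\cdots\geq r_N\geq0,\label{class}
\end{equation}
and write $r_j=r_j(f)$. We define the potential $\Phi_f$ and the linear operator $D$ by
\begin{equation}
\Phi_f(z)=\sum_{j=1}^N\frac{zr_j}{1-zr_j},\qquad Df=f-\mu zf'=f\,(1+\mu\Phi_f).
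\end{equation}
(Iterates of such operators are related to free multiplicative Poisson laws, see Ref.~\onlinecite{Kab21}.)

Let $R=\operatorname{diag}(r_j)$ and $v=\sqrt\mu\,(1,\ldots,1)$, so that $|v|\leq1$. By the determinant formula for a rank-one perturbation, $Df$ is again of the form \eqref{class}, and the $r_j(Df)$ are the eigenvalues of
\begin{equation}
R^{1/2}(\openone-|v\rangle\langle v|)R^{1/2}.
\end{equation}
Interlacing, together with the first diagonal entry of this matrix, gives
\begin{equation}
\max\{r_2(f),\,(1-\mu)r_1(f)\}\leq r_1(Df)\leq r_1(f).\label{interlace}
\end{equation}
The same numbers are the eigenvalues of $(\openone-|v\rangle\langle v|)^{1/2}R\,(\openone-|v\rangle\langle v|)^{1/2}$, which is monotone in $R$. Hence
\begin{equation}
r_j(g)\leq r_j(f)\ \text{for all }j\quad\Longrightarrow\quad r_j(D^ng)\leq r_j(D^nf)\ \text{for all }j,n.\label{monotone}
\end{equation}

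Now let $f_B(z)=\det(\openone-zB)$. Let $B$ have eigenvalues $b_j$ and orthonormal eigenvectors $e_j$, and let $f^{(j)}$ be $f_B$ with $b_j$ replaced by zero. Since $P_iBP_i$ and $B^{1/2}P_iB^{1/2}$ have the same spectrum,
\begin{equation}
f_{P_iBP_i}=f_B+\sum_j|\langle e_j|u_i\rangle|^2\bigl(f^{(j)}-f_B\bigr).
\end{equation}
Likewise $Df_B=f_B+\mu\sum_j(f^{(j)}-f_B)$. We average over $i$ and apply $D^n$, to obtain
\begin{equation}
\sum_i\omega_iD^nf_{P_iBP_i}=D^{n+1}f_B+\sum_j(\mu_j-\mu)\bigl(D^nf^{(j)}-D^nf_B\bigr),\label{average}
\end{equation}
where $\mu_j=\sum_i\omega_i|\langle e_j|u_i\rangle|^2\geq\mu$. Note that Eq.~\eqref{monotone} applies with $f=f_B$ to both $g=f^{(j)}$ and $g=f_{P_iBP_i}$.

\subsection{Barrier estimate}

\begin{lemma}\label{lem_barrier}
Let $\phi>0$ and $F=D^L(1-z)^N$. There is a number $z_L>0$ such that $z_Lr_1(F)<1$, $F(z_L)\geq e^{-\phi}$, and
\begin{equation}
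\frac1{z_L}\leq\Bigl(1+\frac M\phi\Bigr)\exp\Bigl(-\frac L{M+\phi}\Bigr).\label{zL}
\end{equation}
\end{lemma}

\emph{Proof.} Put $\theta=1/(M+\phi)$. Suppose that $zr_1(f)<1$ and $\Phi\equiv\Phi_f(z)\leq\phi$. We show that $Df$ has the same two properties at $z'=z/(1-\theta)$.

Let $a_j=zr_j/(1-zr_j)$, and define $a_j'$ in the same way with $z'$. Since $\theta(1+a_j)\leq\theta(1+\phi)<1$, we have $z'r_1(f)<1$, and therefore $z'r_1(Df)<1$. Direct substitution gives
\begin{equation}
\Delta_j\equiv a_j'-a_j=\theta(1+a_j)a_j'.
\end{equation}
Let $\Delta=\sum_j\Delta_j$. As in Ref.~\onlinecite{Bat12}, the Cauchy--Schwarz inequality yields
\begin{equation}
\Delta^2\leq\theta(N+\Phi)\sum_j\Delta_ja_j'\leq\sum_j\Delta_ja_j'.
\end{equation}
It follows that
\begin{equation}
\sum_ja_j'(1+a_j')=\frac\Delta\theta+\sum_j\Delta_ja_j'\geq\Delta\,(M+\Phi+\Delta).
\end{equation}
The logarithmic derivative of $Df=f(1+\mu\Phi_f)$ then gives
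\begin{equation}
\Phi_{Df}(z')=\Phi+\Delta-\frac{\sum_ja_j'(1+a_j')}{M+\Phi+\Delta}\leq\Phi,
\end{equation}
as claimed.

Start from $f=(1-z)^N$ at $z_0=\phi/(N+\phi)$, where the potential equals $\phi$. After $L$ steps we reach $z_L=z_0(1-\theta)^{-L}$, which satisfies Eq.~\eqref{zL}. Finally $F(z_L)\geq e^{-\Phi_F(z_L)}\geq e^{-\phi}$, because $1-y\geq e^{-y/(1-y)}$ for $0\leq y<1$. \hfill$\square$

\subsection{Isotropic sets}

Here $M=N$. We take $\phi=N/(\tau-1)$ and $z=z_L$, so that $1/z\leq\tau e^{1-\tau}$. We maintain the condition $zr_1(D^nf_B)<1$, where $n$ is the number of letters still to be chosen. It holds for $n=L$ by Lemma~\ref{lem_barrier}.

Suppose that it holds with $n+1$ letters to go. The last sum in Eq.~\eqref{average} vanishes, so some letter $i$ has $D^nf_{P_iBP_i}(z)>0$. By Eqs.~\eqref{monotone} and \eqref{interlace},
\begin{equation}
r_2(D^nf_{P_iBP_i})\leq r_2(D^nf_B)\leq r_1(D^{n+1}f_B)<1/z.
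\end{equation}
All factors $1-zr_j$ of $D^nf_{P_iBP_i}(z)$ with $j\geq2$ are thus positive. Since the product is positive, so is the first factor, and the condition is preserved. At $n=0$ it reads $\|B\|<1/z$, which proves Eq.~\eqref{upiso}.

\subsection{Arbitrary sets}

Without isotropy the last sum in Eq.~\eqref{average} can have the wrong sign near the first zero of $D^{n+1}f_B$. We stay away from that zero by following the quantity
\begin{equation}
\Psi(f)=\sup\bigl\{z^{M-1}f(z):\ z>0,\ zr_1(f)<1\bigr\}.
\end{equation}
We may assume that $B\neq0$ at every step, since otherwise we are done. Then $r_1(D^{n+1}f_B)>0$ by Eq.~\eqref{interlace}, and the supremum $\Psi(D^{n+1}f_B)$ is attained at an interior point $z$. There the potential equals $M-1$, which forces $zr_1(D^{n+1}f_B)\leq1-\mu$. By Eq.~\eqref{interlace} again,
\begin{equation}
zr_1(D^nf_B)\leq1.
\end{equation}

All factors of $D^nf_B(z)$ are therefore nonnegative, and Eq.~\eqref{monotone} gives $D^nf^{(j)}(z)\geq D^nf_B(z)$. By Eq.~\eqref{average}, some letter $i$ has
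\begin{equation}
D^nf_{P_iBP_i}(z)\geq D^{n+1}f_B(z)>0.
\end{equation}
Moreover $zr_1(D^nf_{P_iBP_i})\leq1$ by Eq.~\eqref{monotone}, and positivity excludes equality. So $\Psi(D^nf_{P_iBP_i})\geq\Psi(D^{n+1}f_B)$.

After $L$ such choices,
\begin{equation}
\|B\|^{-(M-1)}\geq\Psi(f_B)\geq\Psi(F)\geq z_L^{M-1}e^{-\phi}.
\end{equation}
We take $\phi=M/(\tau+1)$. Using Eq.~\eqref{zL} and $M\geq3$, we find
\begin{equation}
\|B\|\leq(\tau+2)e^{1-\tau}\exp\Bigl(\frac3{2(\tau+1)}-\frac2{\tau+2}\Bigr).
\end{equation}
The last factor is at most one for $\tau\geq2$. For $\tau<2$ the right-hand side of Eq.~\eqref{upgen} exceeds one. This completes the proof of Theorem~\ref{th_upper}.

\section{The queue}
\label{sec_queue}

The results of this section are exact for every $\varepsilon\in(0,1)$.

\subsection{Reversibility and freeness}

Let $T_i$ be the transition matrix for reading the letter $i$. The stacks split into pairs $\{x,xi\}$, where the top of $x$ is not $i$. (This includes the empty stack $x=\emptyset$.) From either member of the pair, $T_i$ leads to $x$ with probability $\alpha$ and to $xi$ with probability $\varepsilon$. So $T_i$ is an orthogonal projector on $\ell^2(\pi)$, with weight
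\begin{equation}
\pi(x)=(\varepsilon/\alpha)^{|x|}.
\end{equation}
Let $g_w(x)$ be the probability that the initial stack $x$ is empty after $w$ has been read. Reversibility gives
\begin{equation}
\operatorname{Prob}(w\text{ takes }\emptyset\text{ to }x)=\pi(x)g_{\bar w}(x),\qquad q(\bar ww)=\sum_x\pi(x)g_w(x)^2.\label{reverse}
\end{equation}

Write $\langle A\rangle=A(\emptyset,\emptyset)$, so that $q(w)=\langle T_{i_1}\cdots T_{i_L}\rangle$ and $\langle T_i\rangle=\alpha$. If the top of $x$ is not $i$, the only nonzero entry in row $x$ of $T_i-\alpha$ is in column $xi$. Hence
\begin{equation}
\langle(T_{i_1}-\alpha)\cdots(T_{i_n}-\alpha)\rangle=0
\end{equation}
whenever adjacent indices differ. The $T_i$ are therefore freely independent, and $\langle\cdot\rangle$ is a trace on the algebra that they generate \cite{Nic06}.

This is the Markov-chain form of a Hecke algebra \cite{Dia00,Buf20}, here that of a free product of groups of order two. A related positive expansion of free mixed moments, in Boolean cumulants, is given in Ref.~\onlinecite{Fev20}.

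\subsection{Origin of the Erlang function}

\begin{lemma}\label{lem_erlang}
Let $w_0=12\cdots m$, and let $X$ be binomial with parameters $pm$ and $\varepsilon$. Then
\begin{equation}
q\bigl((w_0\bar w_0)^p\bigr)=q(w_0^p)=\mathbb{E}\,(1-X/p)_+.\label{binomial}
\end{equation}
\end{lemma}

\emph{Proof.} The first equality follows by induction on $m$. Put $C=T_2\cdots T_m$. By the induction hypothesis, $CC^\dagger$ and $C$ have the same moments. For an operator $A$ that is free from $T_1$, the number $\langle(T_1A)^p\rangle$ depends only on the moments of $A$ and $T_1$. Therefore
\begin{equation}
\langle(T_1CC^\dagger T_1)^p\rangle=\langle(T_1CC^\dagger)^p\rangle=\langle(T_1C)^p\rangle.
\end{equation}

For the second equality, continue the cyclic word indefinitely. Let the workload $W_n$ be the number of steps after step $n$ that would be needed to empty the stack if all later coins were $0$. A new job is removed after exactly $m$ such steps, at which point the word is back in the same phase. With $\xi_n$ the $n$-th coin, this means that
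\begin{equation}
W_n=(W_{n-1}-1)_++m\xi_n.\label{Lindley}
\end{equation}
Starting from $W_0=0$, we have $W_n=0$ if and only if $m(\xi_n+\cdots+\xi_{n-j+1})<j$ for all $1\leq j\leq n$.

We use the ballot theorem of Tak\'acs \cite{Tak67}: if $n$ exchangeable nonnegative integers have total $s$, the probability that for every $j\leq n$ the first $j$ of them sum to less than $j$ is $(1-s/n)_+$. With $n=pm$ and $s=mX$ this is Eq.~\eqref{binomial}. \hfill$\square$

As $m\to\infty$ with $m\varepsilon\to\tau$, the variable $X$ becomes Poisson with mean $p\tau$, and Eq.~\eqref{binomial} tends to $S_p(\tau)$. So $S_p(\tau)$ is the probability that an initially idle server, with Poisson arrivals of rate $\tau$ and unit service time, is idle at time $p$. The threshold $\tau=1$ of Ref.~\onlinecite{Bee25} is the load at which the queue becomes unstable.

\subsection{Repetition of letters}

\begin{lemma}\label{lem_merge}
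Let $\psi$ be any map from letters to letters. Then $q(\psi(w))\geq q(w)$. Moreover, a coin sequence that empties a stack $y$ under the word $w$ also empties every stack that is a subsequence of $y$.
\end{lemma}

\emph{Proof.} Run the queue of $w$, with stack $y$, and the queue of $\psi(w)$, with stack $x$, on the same coins. We claim that if $x$ is a subsequence of $\psi(y)$, then it remains one.

Let the current letters be $i$ and $j=\psi(i)$, and consider the removal stage. If the top of $y$ is not $i$, then $y$ is unchanged and $x$ can only shrink. If $y=y'i$, then $x$ is a subsequence of $\psi(y')j$. Deleting the last letter of $x$, if that letter is $j$, leaves a subsequence of $\psi(y')$. The second stage appends either nothing, or $i$ to $y$ and $j$ to $x$. This proves the claim.

In particular, $x$ is empty whenever $y$ is. Empty initial stacks give the first statement, and the identity map $\psi$ gives the second. \hfill$\square$

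\subsection{Optimality of the cyclic order}

\begin{lemma}\label{lem_cyclic}
Let $w$ have length $n$ and at most $m$ different letters. With $Y$ binomial with parameters $n+1$ and $\varepsilon$,
\begin{equation}
q(w)\geq\mathbb{E}\Bigl(1-\frac{mY}{n+1}\Bigr)_+\geq1-m\varepsilon.\label{Bernstein}
\end{equation}
\end{lemma}

\emph{Proof.} Let $\nu_i$ be the probability that the final stack has top $i$, so that $q(w)=1-\sum_i\nu_i$. By Eq.~\eqref{reverse} and $\alpha\pi(xi)=\varepsilon\pi(x)$,
\begin{equation}
\varepsilon-\nu_i=\varepsilon(1-\nu_i)-\alpha\nu_i=\varepsilon\sum_{x:\ {\rm top}\neq i}\pi(x)\bigl[g_{\bar w}(x)-g_{\bar w}(xi)\bigr].
\end{equation}
By Lemma~\ref{lem_merge}, the bracket is the total probability of the coin sequences that empty $x$ but not $xi$. Such a sequence has at least $|x|$ zeros. If it has $d$ ones, it contributes $\varepsilon^{1+|x|+d}\alpha^{n-|x|-d}$ to $\varepsilon-\nu_i$.

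Summing over $i$, we see that the polynomial $q(w)-(1-m\varepsilon)$ has nonnegative coefficients in the Bernstein basis
\begin{equation}
\binom{n+1}j\varepsilon^j(1-\varepsilon)^{n+1-j},\qquad0\leq j\leq n+1.
\end{equation}
The same holds for $q(w)$ itself, as one sees by summing over coin sequences and multiplying by $\varepsilon+\alpha=1$. The coefficients of $1-m\varepsilon$ are $1-mj/(n+1)$. The $j$-th coefficient of $q(w)$ is therefore at least $(1-mj/(n+1))_+$, which proves Eq.~\eqref{Bernstein}. \hfill$\square$

By the ballot theorem, the middle term of Eq.~\eqref{Bernstein} is the value of $q$ for the cyclic word of length $n+1$. For $n=km$ that word begins and ends with the same letter, so the trace property reduces it to $w_0^k$. The cyclic word is thus an exact minimizer of $q$ among all words of length $km$ in $m$ letters.

\section{Double-scaling limit}
\label{sec_limit}

We now prove Theorem~\ref{th_queue}. There are only $e^{o(N^2)}$ words of length at most $aN$. It suffices to show that, for large $N$, the estimate fails for each single word with probability at most $e^{-cN^2}$, where $c>0$ depends only on $a$ and $\delta$.

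We use concentration of measure on products of spheres \cite{Led01}. If a real function $G$ of any number of independent uniform unit vectors in dimension $N$ is $\ell$-Lipschitz in the Euclidean norm, then
\begin{equation}
\operatorname{Prob}\bigl(|G-\mathbb{E}G|>s\bigr)\leq2e^{-c_0Ns^2/\ell^2},\label{conc}
\end{equation}
with an absolute constant $c_0>0$.

\subsection{Bounded repetition}
\label{sec_bounded}

Suppose first that no letter occurs more than $K$ times, with $K$ fixed and $N\geq4K$. Write $P_i=\openone-R_i$ and $T_i=1-J_i$, and expand both $Q_w$ and $q(w)$ over the subsets $I$ of the positions in $w$. Let $b$ be the number of different letters in $I$, so that $|I|\leq Kb$. Put $\chi(I)=0$ if two different letters occur within $I$ in the crossing pattern $i\cdots j\cdots i\cdots j$, and $\chi(I)=1$ otherwise.

On the matrix side we claim that
\begin{equation}
\Bigl|\mathbb{E}\,N^{-1}\Tr\prod_{l\in I}R_{i_l}-\chi(I)N^{-b}\Bigr|\leq(4K)^bN^{-b-1}.\label{matrixterm}
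\end{equation}
To see this, repeatedly merge cyclically adjacent equal letters, using $R_i^2=R_i$, and remove letters that occur once, using $\mathbb{E}R_i=\openone/N$. A noncrossing pattern always has a letter whose occurrences are consecutive. It is therefore removed entirely, and its value is exactly $N^{-b}$.

A crossing pattern leaves a cyclic word with $b'\geq2$ letters, each of which occurs at least twice, and with no equal neighbors. Its trace is a product of $n'\geq2b'$ inner products of different vectors. Each vector enters at most $2K$ of these. A greedy coloring splits the inner products into $4K$ classes, such that no two in one class share a vector. By H\"older's inequality between the classes and independence within them, the mean absolute value of the product is at most
\begin{equation}
\bigl(\mathbb{E}|\langle u_1|u_2\rangle|^{4K}\bigr)^{n'/4K}\leq(4K/N)^{n'/2}\leq(4K/N)^{b'}.
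\end{equation}
The removed letters supply a factor $N^{b'-b}$ and the normalization supplies $N^{-1}$. This proves Eq.~\eqref{matrixterm}.

On the queue side, if the top of $x$ is not $i$,
\begin{equation}
J_i(x,x)=-J_i(x,xi)=\varepsilon,\qquad J_i(xi,xi)=-J_i(xi,x)=\alpha.
\end{equation}
So $\langle\prod_{l\in I}J_{i_l}\rangle$ is a sum over at most $2^{|I|}$ paths, and the first occurrence of each letter costs a factor $\varepsilon$. A path with only $b$ such factors must find each letter on top at all its later occurrences. It must therefore put each repeated letter on the stack at its first occurrence and remove it at its last, and it must never put on a letter that occurs once. This path exists if and only if $\chi(I)=1$, and its weight is $\varepsilon^b\alpha^{|I|-b}$. With $\varepsilon=1/N$ we obtain
\begin{equation}
\Bigl|\Bigl\langle\prod_{l\in I}J_{i_l}\Bigr\rangle-\chi(I)N^{-b}\Bigr|\leq2^{Kb+1}N^{-b-1}.\label{queueterm}
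\end{equation}

At most $(2^KaN)^b/b!$ subsets contain exactly $b$ different letters. Summing Eqs.~\eqref{matrixterm} and \eqref{queueterm} over $I$ gives
\begin{equation}
\bigl|\mathbb{E}\,N^{-1}\Tr Q_w-q(w)\bigr|\leq C(K,a)/N.
\end{equation}

Replacing $u_i$ by $u_i'$ changes $P_i$ by at most $2|u_i-u_i'|$ in trace norm, and all other factors are contractions. The squared multiplicities of the letters sum to at most $KaN$. Hence $N^{-1}\Tr Q_w$ is Lipschitz with $\ell^2=4Ka/N$. Applying Eq.~\eqref{conc} to its real and imaginary parts gives the required bound $e^{-cN^2}$, with $c$ depending also on $K$.

\subsection{Arbitrary repetition}

Choose $K$ such that $\eta=a/K\leq1/2$. Call a letter \emph{heavy} if it occurs more than $K$ times, and \emph{light} otherwise. There are $h\leq\eta N$ heavy letters. Let $w'$ be $w$ with the heavy letters deleted. We show that this deletion has little effect on either side.

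For the matrices, condition on the heavy vectors. Their span $V$ almost surely has dimension $h$. For a light letter $i$, let $y_i$ be the length of the projection of $u_i$ on $V$, and let $u_i'$ be the normalized projection of $u_i$ on $V^\perp$. The $u_i'$ are independent and uniform in a space of dimension $N'=N-h$.

Replacing $u_i$ by $u_i'$ changes $P_i$ by $2y_i$ in trace norm. The sum of $y_i$ over the light positions of $w$ has mean at most $aN\sqrt\eta$, and it is Lipschitz with $\ell^2=KaN$. By Eq.~\eqref{conc} it is at most $2aN\sqrt\eta$, except with probability $e^{-cN^2}$.

After the replacement every factor preserves $V$ and $V^\perp$, and the heavy factors act as the identity on $V^\perp$. The block on $V$ has trace at most $h$ in absolute value. With $Q'_{w'}$ the block on $V^\perp$,
\begin{equation}
\bigl|N^{-1}\Tr Q_w-N'^{-1}\Tr Q'_{w'}\bigr|\leq4a\sqrt\eta+2\eta.
\end{equation}
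By Sec.~\ref{sec_bounded}, except with probability $e^{-cN^2}$, the second trace is within $\eta$ of $q(w')$ evaluated at $\varepsilon=1/N'$. Coupling the coins shows that changing $\varepsilon$ to $1/N$ changes $q(w')$ by at most $aN(1/N'-1/N)\leq2a\eta$.

For the queue, use the same coins at the light positions of $w$ and $w'$, and condition on them. Call a light step \emph{active} if its coin is $1$ or if it removes a letter in the queue of $w'$. The mean number of active steps is at most $2a$.

Suppose that the two stacks agree initially or just after an active step. Until the next active step, the light steps change neither stack. The heavy letters meanwhile run a queue of their own, initially empty, on top of the common stack. By Eq.~\eqref{Bernstein}, this queue is nonempty at the next active step, or at the end of the word, with probability at most $h\varepsilon\leq\eta$. If it is empty on all these occasions, the final stacks agree. Thus
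\begin{equation}
|q(w)-q(w')|\leq(2a+1)\eta.
\end{equation}
The total error is below $\delta$ once $K$ is large enough in terms of $a$ and $\delta$. This proves Theorem~\ref{th_queue}.

\section{Lower bounds}
\label{sec_lower}

\subsection{Moments and norm}

Every word $w$ of length $L$ is the image of $w_0=12\cdots L$ under a map of letters. Lemmas~\ref{lem_merge} and \ref{lem_erlang} give
\begin{equation}
q\bigl((w\bar w)^p\bigr)\geq q\bigl((w_0\bar w_0)^p\bigr)\longrightarrow S_p(\tau),
\end{equation}
with equality if no letter of $w$ is repeated. Theorem~\ref{th_queue} transfers this to $N^{-1}\Tr(Q_w^\dagger Q_w)^p$. That moment is at most $\|Q_w\|^{2p}$, so the bound on the norm follows from Eq.~\eqref{root} with a large fixed $p$. This proves Theorem~\ref{th_minimax}(a).

\subsection{The minimax value}

For Theorem~\ref{th_minimax}(b), in view of Eq.~\eqref{upiso}, it remains to show that a random set with $m=N^5$ is isotropic with high probability.

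Regard $Z_i=|u_i\rangle\langle u_i|-\openone/N$ as a vector in the Euclidean space of traceless Hermitian (or real symmetric) matrices. It has norm at most one and mean zero. Its covariance is $c_N$ times the identity, with $c_N=1/[N(N+1)]$ in the complex case and $c_N=2/[N(N+2)]$ in the real case.

The empirical means of $Z_i$ and of $Z_i\otimes Z_i$ both have mean squared error at most $1/m$ in the Hilbert--Schmidt norm. Since $mc_N^2\to\infty$, both errors are below $c_N/3$ with high probability. If zero were outside the convex hull of the $Z_i$, some traceless $H$ of unit norm would satisfy $0\leq\Tr HZ_i\leq1$ for all $i$. This would give the contradiction
\begin{equation}
\tfrac23c_N\leq\frac1m\sum_i(\Tr HZ_i)^2\leq\frac1m\sum_i\Tr HZ_i\leq\tfrac13c_N.
\end{equation}
So zero lies in the convex hull, the set is isotropic, and Eq.~\eqref{minimax} follows.

\subsection{Repeated sweeps}

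Let $m/N\to t>1$. For $n=km$, the middle term of Eq.~\eqref{Bernstein} tends to $S_k(t)$. By Lemma~\ref{lem_erlang}, so does the value of $q$ for the cyclic word. Theorem~\ref{th_queue} now gives Theorem~\ref{th_cyclic}(a).

For part (b), the $j$-th power of the spectral radius is at least $N^{-1}|\Tr Q_w^j|$. Apply part (a) to the word $w^j$, and use Eq.~\eqref{root} with a large fixed $j$. The two bounds in Eq.~\eqref{mse} are part (a) for the word $w\bar w$ and Eq.~\eqref{floor} with $p=1$, $\tau=kt$. This proves Theorem~\ref{th_cyclic}.

The quantity in Eq.~\eqref{mse} is the mean squared error for a uniformly random initial error of unit length. Take $N\to\infty$ first and then $k\to\infty$. By Eq.~\eqref{root}, no order makes this error decay at a rate per sweep greater than
\begin{equation}
\gamma_{\rm max}=\min\{2(t-1-\ln t),\,t\}.
\end{equation}

To see how close the cyclic order comes, we need an upper bound on its error. This order was studied by a resolvent method in Ref.~\onlinecite{DeS26}. We derive the estimate we need from the queue.

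Let $w=(12\cdots m)^k$ and let $W(x)$ be the initial workload of the stack $x$. By Eq.~\eqref{Lindley}, the stack can end up empty only if $W(x)/m+X\leq k$, where $X$ is the number of ones among the $km$ coins. For $\sigma>0$, Markov's inequality gives
\begin{equation}
g_w(x)\leq\exp\bigl[\sigma k-\sigma W(x)/m-km\varepsilon(1-e^{-\sigma})\bigr].
\end{equation}
The workload is a sum of $|x|$ waiting times in $\{1,\ldots,m\}$, and these determine $x$. Hence
\begin{equation}
\sum_x\pi(x)e^{-2\sigma W(x)/m}\leq\sum_{r\geq0}\Bigl(\frac\varepsilon\alpha\sum_{l=1}^me^{-2\sigma l/m}\Bigr)^r.
\end{equation}
The ratio of this geometric series tends to $t(1-e^{-2\sigma})/(2\sigma)$. It is less than one for $\sigma>s$, where $s$ is the positive solution of $2s=t(1-e^{-2s})$. By Eq.~\eqref{reverse},
\begin{equation}
\limsup_{N\to\infty}q(\bar ww)\leq C(t,\sigma)\,e^{-2k[t(1-e^{-\sigma})-\sigma]}.
\end{equation}
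Using Theorem~\ref{th_queue} and letting $\sigma\downarrow s$, we find that the cyclic order has rate at least
\begin{equation}
\gamma_{\rm cyc}=t\,(1-e^{-s})^2.
\end{equation}

As $t\downarrow1$ we have $s\sim t-1$, and both $\gamma_{\rm cyc}$ and $\gamma_{\rm max}$ are asymptotic to $(t-1)^2$. As $t\to\infty$ both are asymptotic to $t$. The cyclic order is therefore optimal to leading order in both limits. In between, numerical evaluation of the two formulas gives a largest ratio $\gamma_{\rm max}/\gamma_{\rm cyc}\approx1.155$, near $t=5.4$.

\section{Conclusion}
\label{sec_conclude}

The edge $\tau e^{1-\tau}$ of the random projector product is the contraction that a good order can guarantee for every isotropic set of hyperplanes, and as $N\to\infty$ no better guarantee exists. Over all linear systems with $N\geq3$ and $L/\kappa^2\geq\tau>1$, the best guarantee lies between $\tau e^{1-\tau}$ and $(\tau+2)e^{1-\tau}$. The Erlang moments are idle probabilities of a queue. Two comparison principles for that queue show, for large random sets, that repetitions cannot lower the moments and that the cyclic order minimizes the trace.

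Two restrictions should be kept in mind. First, a word may depend on the hyperplanes, but the same word is applied to every initial vector. The lower bounds do not cover rules that inspect the current residual. Second, Eq.~\eqref{upiso} is special to corank one. Group the coordinates in triples, and take the corank-two projectors that delete two coordinates of one triple. Their average is a multiple of the identity, yet every product of fewer than $2N/3$ of them has norm one. In the scaling $\tau=2L/N$ of Ref.~\onlinecite{Bee25}, contraction starts only at $\tau=4/3$.

We have not determined the best order for the mean squared error at intermediate $t$. Nor have we settled whether isotropic sets are exactly the worst case at finite $\tau$. Can the prefactor $\tau+2$ in Eq.~\eqref{upgen} be replaced by $\tau$ for all $\tau>1$?

\end{document}
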